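# Mixed equilibria follow the Möbius function in generic finite games of strategic complements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regular finite game of strategic complements, each mixed equilibrium has a closest pure equilibrium below it and a closest one above it. The indices of the equilibria for which these are $a$ and $b$ add up to $\mu(a,b)$, the Möbius function of the lattice of pure equilibria. If the number of players is unrestricted, there is no other constraint on how many such equilibria there are: every finite lattice, with every count that obeys the formula, occurs under strict complementarities. Potential games obey further, homological, lower bounds.

*JEL classification:* C62; C72; C73

*Keywords:* Mixed equilibrium; Supermodular games; Index theory; Möbius function

## 1. Introduction

Consider firms that sell imperfect substitutes and choose prices from finite lists, and suppose that they are playing a properly mixed Nash equilibrium (PMNE). Echenique and Edlin [8] showed that, with strict complementarities, a little optimism about rivals' prices is never corrected. Under ordinary learning rules, prices then rise to a pure equilibrium $b$. A little pessimism takes them down to a pure equilibrium $a$. The PMNE is thus a tipping point between $a$ and $b$, and we call $(a,b)$ its *span*.

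Which pairs of pure equilibria have a tipping point between them, and how many? Suppose that an analyst has found the pure equilibria and knows only how they are ordered. What can she infer about the mixed equilibria?

We answer this question for finite games whose equilibria are regular, which is the generic case. The pure equilibria form a lattice $L$. Let $\mu$ be its Möbius function. Theorem 1 says that the indices of the equilibria with span $(a,b)$ add up to $\mu(a,b)$. Theorem 2 is the converse: any finite lattice, with any numbers of equilibria that obey this formula, arises in a game of strict strategic complements with sufficiently many players. So the order forces a tipping point between $a$ and $b$ exactly when $\mu(a,b)\ne0$, and the least number of equilibria compatible with $L$ is exactly
$$\sum_{a\le b}|\mu(a,b)|.$$
Theorem 3 shows that more equilibria can be forced if the game has a potential.

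Gul, Pearce and Stacchetti [10] proved that a generic game with $k$ pure equilibria has at least $k-1$ PMNE. We shall see that, under complementarities, their bound is attained only if the pure equilibria are totally ordered. Zhou [19] proved that the pure equilibria form a lattice. Echenique [7] and Che, Kim and Kojima [3] study order properties of mixed equilibria. Neary [14] associates an interval of pure equilibria with each pure profile of a binary-action game, and shows that every interval arises in this way. We find that some intervals need not arise from a mixed equilibrium.

When no pure equilibrium lies strictly between $a$ and $b$, Theorem 1 is an analogue of Amann's three-solutions theorem for monotone maps [1]. Its proof uses a standard fact of index theory (see [15]): the equilibria in a set closed under best responses have total index one. To our knowledge, the general formula has not been noticed.

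Most of our work goes into Theorem 2. The closest result is due to Govindan, Laraki and Pahl [9], who replace a component of equilibria by prescribed equilibria with the same total index. Like them, we use Hopf's extension theorem and players who copy others. Their games are not required to have complementarities. To keep complementarities we adapt an idea of Smale [16]: a strong common term makes an arbitrary system monotone.

For a flavor of the results, let two couples each play the Battle of the Sexes, with actions $B<O$. There are four pure equilibria, which we name by where each couple meets. Fig. 1 lists all nine equilibria.

| Couples that mix | Spans | Number | Index of each |
|---|---|---|---|
| none | $(a,a)$ | 4 | $+1$ |
| one | $(BB,BO)$, $(BB,OB)$, $(BO,OO)$, $(OB,OO)$ | 4 | $-1$ |
| both | $(BB,OO)$ | 1 | $+1$ |

Fig. 1. Two battles of the sexes.

The last equilibrium seems to be an artifact of putting two games side by side. But $\mu(BB,OO)=1$, so an equilibrium like it exists in every regular game of strategic complements whose pure equilibria are ordered in this way. Every such game has at least nine equilibria, whereas [10] guarantees seven.

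Section 2 gives definitions, and Section 3 relates spans to learning. Section 4 states the main results. Section 5 treats potential games. The three theorems are proved in Section 6.

## 2. Preliminaries

### 2.1. Lattice-theoretic definitions

We use the terminology of Topkis [18]. "Increasing" means weakly increasing, and $x\ll y$ means that every coordinate of $y-x$ is positive.

The ***Möbius function*** of a finite lattice $L$ is defined on pairs $a\le b$ by
$$\mu(a,a)=1,\qquad \sum_{a\le c\le b}\mu(a,c)=0\quad\text{for }a<b.$$
If $a<b$ and nothing lies strictly between them, then $(a,b)$ is a ***covering pair***, and $\mu(a,b)=-1$.

### 2.2. Complementarities and spans

All games are finite. In a ***game of strategic complements*** (GSC), each strategy set $S_i$ is a lattice, and each payoff $u_i$ is supermodular in $s_i$ and has increasing differences in $(s_i,s_{-i})$. If the differences are strictly increasing, the game is a GSSC.

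In a GSC, the pure best responses to any belief form a sublattice. The least and greatest best responses to a pure profile $z$, written $\underline\beta(z)$ and $\overline\beta(z)$, are increasing in $z$. We write $L$ for the lattice of pure equilibria.

**Lemma 1.** *In a GSC, if $i$'s belief is supported below $z_{-i}$, then all her best responses are below $\overline\beta_i(z)$. If it is supported above $z_{-i}$, they are all above $\underline\beta_i(z)$. The same holds for beliefs sufficiently close to these.*

**Proof.** Let $m=\overline\beta_i(z)$, $s_i\not\le m$ and $s_{-i}\le z_{-i}$. Then
$$
\begin{aligned}
u_i(s_i,s_{-i})-u_i(s_i\wedge m,s_{-i})&\le u_i(s_i,z_{-i})-u_i(s_i\wedge m,z_{-i})\\
&\le u_i(s_i\vee m,z_{-i})-u_i(m,z_{-i})<0.
\end{aligned}
$$
The second claim is dual. The third holds because these strict inequalities are finite in number. □

Suppose that all pure equilibria are strict. Let $\sigma$ be any equilibrium, and let $z$ be the supremum of its support. By Lemma 1, $z\le\overline\beta(z)$, so the iterates $\overline\beta^k(z)$ increase to a pure equilibrium $\sigma^+$. Any $c\in L$ above $z$ satisfies $c=\overline\beta(c)$, and hence $c\ge\sigma^+$. Thus $\sigma^+$ is the least pure equilibrium above the support of $\sigma$. Dually, there is a greatest pure equilibrium $\sigma^-$ below the support.

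**Definition 1.** The ***span*** of $\sigma$ is $(\sigma^-,\sigma^+)$.

Note that $\sigma^-=\sigma^+$ if and only if $\sigma$ is pure.

### 2.3. Index and regularity

Let $X$ be the set of mixed profiles, and extend payoffs multilinearly to its affine hull $E$. Following [10], fix $\lambda>0$ and define $T:E\to X$ by letting $T_i(\sigma)$ be the point of $i$'s simplex nearest to
$$\sigma_i+\lambda\,\big(u_i(s_i,\sigma_{-i})\big)_{s_i\in S_i}.$$
The fixed points of $T$ are the Nash equilibria. If a set of equilibria is open and closed in the set of all equilibria, its ***index*** is its fixed-point index under $T$. By homotopy, the index does not depend on $\lambda$.

An equilibrium is ***regular*** if it uses every pure best response, and the indifference conditions on its support have a nonsingular Jacobian. Its index is then $\operatorname{sgn}\det(I-DT)=\pm1$. A game is regular if all its equilibria are, and almost all games are regular [11]. A regular game has finitely many equilibria. The pure ones are strict, and in each of the others at least two players mix.

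When all strategy sets are $\{0,1\}$, a player's ***gain*** is her payoff from $1$ minus her payoff from $0$. The index of a regular equilibrium is then $\operatorname{sgn}\det(-G)$, where $G$ is the Jacobian of the mixing players' gains with respect to their probabilities of playing $1$.

## 3. Learning model

The span is defined by order alone. We now show that it also describes where play goes.

In period $t+1$, each player $i$ chooses a best response $s_i^{t+1}$ to a belief $\nu_i^t$ about her opponents. Let $z^0_{-i}$ be the supremum of the support of $\nu^0_i$. We assume:

(a) If $s^1_{-i},\dots,s^t_{-i}\ge z^0_{-i}$, then $\nu^t_i$ first-order stochastically dominates $\nu^0_i$.

(b) $\nu_i^t$ is supported below $z^0_{-i}\vee s^1_{-i}\vee\dots\vee s^t_{-i}$.

(c) If $s^t_{-i}\ge z_{-i}$ for all large $t$, then $\nu^t_i(\{s_{-i}\ge z_{-i}\})\to1$.

Condition (a) follows from the weak monotonicity of [8], and (c) is an adaptiveness condition in the spirit of [13]. Fictitious play and Cournot dynamics satisfy all three. The next result combines the overshooting argument of [8] with the iteration of [6,13].

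**Proposition 1.** *Consider a GSSC whose pure equilibria are strict, and an equilibrium $\sigma$ in which at least two players mix. Let $m$ be the greatest pure best response to $\sigma$, and let $\nu^0_i=(1-\varepsilon)\sigma_{-i}+\varepsilon\delta_{m_{-i}}$, with $0<\varepsilon<1$. Under* (a)–(c), *$s^t=\sigma^+$ for all large $t$.*

**Proof.** Let $s_i\not\ge m_i$, and put $d=u_i(s_i\vee m_i,\cdot)-u_i(s_i,\cdot)$. This function is strictly increasing. Its mean under $\sigma_{-i}$ is nonnegative, by supermodularity and the optimality of $m_i$. Since $\sigma_{-i}$ is nondegenerate and supported below $m_{-i}$, we get $d(m_{-i})>0$. So $d$ has positive mean under every belief that dominates $\nu^0_i$, and all best responses to such beliefs are above $m_i$. In particular $\underline\beta(m)\ge m$. By (a) and induction, $s^t\ge m$ for all $t$.

By (c), Lemma 1 and induction on $k$, we have $s^t\ge\underline\beta^k(m)$ for all large $t$. These iterates increase to a pure equilibrium above the support of $\sigma$, so eventually $s^t\ge\sigma^+$.

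Finally, Lemma 1 gives $m\le\sigma^+$. Together with (b), it then gives $s^t\le\sigma^+$ for all $t$. □

Under the order-dual assumptions, which fictitious play and Cournot dynamics also satisfy, the pessimistic perturbation leads to $\sigma^-$.

## 4. Counting mixed equilibria

### 4.1. Intuition for the results

Players who expect play between two strict equilibria $a\le b$ will themselves play between them. So the interval $[a,b]$ is a game of its own, and its equilibria have total index one. Some of them lie in smaller intervals. Removing those by inclusion and exclusion leaves $\mu(a,b)$.

The converse is harder, because unwanted equilibria must be cancelled in pairs while all incentives stay monotone. There are three steps.

1. We build a monotone map with exactly one fixed point for each pair $a\le b$.
2. Near each fixed point we add a steep term that pushes all coordinates in the same direction. Monotonicity then places no constraint on the transverse directions, and we can split the fixed point in any way that preserves its index.
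3. We turn the map into a finite game, without creating or losing any fixed point.

### 4.2. Main results

**Theorem 1.** *Let $\Gamma$ be a finite GSC whose pure equilibria are strict. For all $a\le b$ in $L$, the set of equilibria with span $(a,b)$ is open and closed in the set of equilibria, and its index is $\mu(a,b)$.*

In a regular game, let $n^+(a,b)$ and $n^-(a,b)$ be the numbers of equilibria with span $(a,b)$ and index $+1$ and $-1$, respectively. Theorem 1 says that
$$n^+(a,b)-n^-(a,b)=\mu(a,b).\tag{1}$$

**Theorem 2.** *Let $L$ be any finite lattice. For each $a<b$ in $L$, let $n^+(a,b)$ and $n^-(a,b)$ be nonnegative integers that satisfy* (1). *There is a regular GSSC, with finitely many players and two strategies per player, whose lattice of pure equilibria is isomorphic to $L$, and which has exactly $n^\pm(a,b)$ equilibria of span $(a,b)$ and index $\pm1$.*

**Proof.** See Section 6 for both theorems.

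**Corollary 1.** *Among regular GSC with equilibrium lattice $L$, the least number of equilibria is $\sum_{a\le b}|\mu(a,b)|$. All of these games have an equilibrium with span $(a,b)$ if and only if $\mu(a,b)\neq0$. Both statements also hold for GSSC.*

**Corollary 2.** *Suppose that a regular GSC has $k$ pure equilibria, with $e$ covering pairs among them. Then it has at least $e$ PMNE of index $-1$, and at least $e-k+1$ PMNE of index $+1$. If the pure equilibria are not totally ordered, then $e\ge k$.*

**Proof.** Each covering pair contributes an equilibrium of index $-1$. All indices add up to one, so at least $e+1$ equilibria have index $+1$, and $k$ of these are pure. The graph of covering pairs is connected. If $L$ has two distinct maximal chains, the graph contains a cycle, so $e\ge k$. □

**Remarks.**

1. Index $-1$ is a general reason for dynamic instability [5]. By Corollary 2, every regular GSSC with two unordered pure equilibria has a PMNE that passes the index test and is nevertheless unstable in the sense of [8].
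2. The number of forced PMNE can be far larger than $k-1$. The lattice of subspaces of $\mathbf F_2^n$ has $k=2^{n^2/4+o(n^2)}$ elements, and $|\mu|=2^{n(n-1)/2}$ between its extremes [17, Chapter 3]. Regular games with this lattice exist by Theorem 2. Each has at least $k^{2-o(1)}$ PMNE that span its two extremal equilibria.
3. The number of players in Theorem 2 depends on the data. We do not characterize the counts that are possible for a fixed number of players.

## 5. Potential games

Suppose that the game has an exact potential $P$, so that $u_i-P$ does not depend on $s_i$. Extend $P$ multilinearly. The ***Morse index*** of an equilibrium is the number of positive eigenvalues of the Hessian of $P$ along the face of $X$ given by its support.

For $a<b$, let $\Delta(a,b)$ be the simplicial complex of chains in $\{c\in L:a<c<b\}$. By Hall's theorem [17, Chapter 3], $\mu(a,b)$ is the alternating sum of its reduced Betti numbers. (The empty complex has a single nonzero reduced Betti number, equal to one, in degree $-1$.) In a potential game, each term of that sum forces its own equilibria.

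**Theorem 3.** *In a regular finite GSC with an exact potential, let $a<b$ be pure equilibria. For each $k$, at least $\operatorname{rank}\widetilde H_{k-2}(\Delta(a,b))$ equilibria have span $(a,b)$ and Morse index $k$.*

**Proof.** See Section 6.

For example, take the lattice of subsets of a three-element set, and add one element that is comparable only to the bottom $a$ and the top $b$. Then $\Delta(a,b)$ is a circle together with an isolated point, and $\mu(a,b)=0$. By Theorem 2, some regular GSSC with this lattice has no equilibrium of span $(a,b)$. By Theorem 3, a regular GSSC with this lattice and a potential must have at least two.

## 6. Proofs

We first prove Theorems 1 and 3. Theorem 2 then needs two lemmas.

**Proof of Theorem 1.** For $a\le b$ in $L$, let $X_{ab}$ be the face of $X$ consisting of the profiles supported in $[a,b]$. Let $B_{ab}$ be its closed $\gamma$-neighborhood in $E$.

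By Lemma 1 and strictness, against any point of $X_{ab}$, each $s_i\notin[a_i,b_i]$ earns less than a best response. By compactness, for small $\gamma$ this loss is bounded away from zero on $B_{ab}$. Projection onto a simplex gives zero weight to every coordinate that is at least $1$ below the largest coordinate. Hence, for large $\lambda$,
$$T(B_{ab})\subseteq X_{ab}\quad\text{for all }a\le b.\tag{2}$$

So the equilibria in $B_{ab}$ all lie in $X_{ab}$, and they form an open and closed set of equilibria. By convexity, $T|_{B_{ab}}$ is homotopic to a constant through maps into $X_{ab}$. This set of equilibria therefore has index one.

An equilibrium with span $(c,d)$ lies in $X_{ab}$ if and only if $a\le c\le d\le b$. Taking differences, the equilibria with span $(c,d)$ form an open and closed set. Its index $I(c,d)$ satisfies
$$\sum_{a\le c\le d\le b}I(c,d)=1\quad\text{for all }a\le b.$$
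These equations determine $I$, by induction on the size of the interval. They hold for $\mu$, because $\sum_{c\le d\le b}\mu(c,d)$ is one when $c=b$ and zero otherwise. Thus $I=\mu$. □

**Proof of Theorem 3.** Keep the notation above, and consider the flow $\dot\sigma=T(\sigma)-\sigma$ on $E$. It is well defined because $T$ is bounded and locally Lipschitz. The distance to $X$ decays at least exponentially, so compact invariant sets lie in $X$. By (2), the flow also takes each $B_{cd}$ into its own interior.

On $X$, the defining inequality of a projection gives
$$\dot P\ge\|T(\sigma)-\sigma\|^2/\lambda.$$
So $P$ increases strictly except at equilibria. Near an equilibrium, $T$ projects onto the affine hull of the support face. The linearized flow is therefore block triangular, with $\lambda$ times the Hessian of $P$ along the face and $-I$ transversally. By regularity, each equilibrium is hyperbolic, and its unstable dimension is its Morse index.

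Let $B'$ be the union of the $B_{cd}$ over the proper subintervals $[c,d]$ of $[a,b]$ in $L$. Both $B_{ab}$ and $B'$ flow into their interiors. So $(B_{ab},B')$ is an index pair for an isolated invariant set, whose rest points are the equilibria with span $(a,b)$.

The Morse inequalities [4] say that, if an isolated invariant set has a strict Lyapunov function and finitely many rest points, all hyperbolic, then the number with unstable dimension $k$ is at least the $k$th Betti number of an index pair. Since $B_{ab}$ is convex, this Betti number is here $\operatorname{rank}\widetilde H_{k-1}(B')$.

Let $\Sigma$ be the complex of chains in $L\cap[a,b]$ that do not contain both $a$ and $b$. It is the suspension of $\Delta(a,b)$. Cover $\Sigma$ by the complexes of chains in the proper subintervals $L\cap[c,d]$. Every nonempty intersection of these is a cone. A family of them intersects if and only if all its lower endpoints are below all its upper endpoints. For small $\gamma$, the same condition decides whether the corresponding convex sets $B_{cd}$ intersect.

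The two covers thus have the same nerve. By the nerve theorem [2], $B'$ and $\Sigma$ are both homotopy equivalent to that nerve. Hence $\widetilde H_{k-1}(B')\cong\widetilde H_{k-2}(\Delta(a,b))$. □

We turn to Theorem 2. Let $J$ be a finite set and $Q=[-1,1]^J$. Let $\operatorname{tr}$ denote coordinatewise truncation to $[-1,1]$, and let $\mathbf 1$ be a vector of ones. For $a\subseteq b\subseteq J$, the ***face*** $Q_{ab}$ consists of the points that equal $1$ on $a$, equal $-1$ off $b$, and lie in $(-1,1)$ on the ***free coordinates*** $D=b\setminus a$. When $a=b$, the face is a vertex. Vectors in $\mathbf R^D$ are padded with zeros when added to vectors in $\mathbf R^J$.

A ***solution*** of $\Phi:Q\to\mathbf R^J$ is a point with $x=\operatorname{tr}\Phi(x)$.

**Definition 2.** A continuous increasing map $\Phi$ is ***admissible*** if it has finitely many solutions, and each solution $x$, with free coordinates $D$, satisfies the following conditions.

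(i) $|\Phi_j(x)|>1$ for $j\notin D$, and there is an invertible matrix $\Lambda$ with positive entries such that $\Phi_D(y)-y_D=\Lambda(y_D-x_D)$ for all $y$ near $x$ in the face of $x$.

(ii) If $D\neq\emptyset$, no other solution agrees with $x$ on $D$.

(iii) If $x'\ge x$ is a solution in a different face, then $\Phi(x)\ll\Phi(x')$.

The ***sign*** of $x$ is $\operatorname{sgn}\det(-\Lambda)$. At a vertex the condition on $\Lambda$ is vacuous, and the sign is $+1$.

Let $L$ be a finite lattice with at least two elements. Put $J=(L\setminus\{\min L\})\times\{1,2,3\}$, and identify $a\in L$ with the set $\{(c,k)\in J:c\le a\}$. Then $L$ is a family of subsets of $J$, ordered by inclusion. It is closed under intersection, it contains $\emptyset$ and $J$, and $|b\setminus a|\ge3$ whenever $a<b$.

**Lemma 2.** *There are integers $d(a,b)$, for $a<b$ in $L$, with the following property. Whenever nonnegative integers $n^\pm(a,b)$ satisfy $n^+-n^-=d$, there is an admissible $\Phi$ whose solutions are exactly the vertices $Q_{aa}$, $a\in L$, and, for each $a<b$ in $L$, $n^\pm(a,b)$ points of sign $\pm1$ in $Q_{ab}$.*

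**Proof.** *Step 1: one solution for each pair.* For $A\subseteq J$, let $\operatorname{cl}A$ be the least member of $L$ that contains $A$. Define
$$f_j(x)=\max\Big\{\min_{k\in A}x_k:\ j\in\operatorname{cl}A\Big\}.$$
The map $f$ is continuous and increasing, and each $f_j(x)$ is a coordinate of $x$. For every $t$,
$$\{j:f_j(x)\ge t\}=\operatorname{cl}\{j:x_j\ge t\}.$$

We shall use the following observation twice.

(∗) *If $\psi:\mathbf R\to\mathbf R$ is increasing, and every coordinate of a vector is the image under $\psi$ of some coordinate of that vector, then $\psi$ fixes all its coordinates.*

Indeed, $\psi$ must permute the finite set of coordinate values, and an increasing permutation is the identity.

Apply (∗) with $\psi(t)=\operatorname{tr}(2t)$. A solution of $2f$ then lies in $\{-1,0,1\}^J$ and satisfies $f(x)=x$, so its upper level sets belong to $L$. The solutions of $2f$ are thus the centers $z^{ab}$ of the faces $Q_{ab}$, for $a\le b$ in $L$.

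Fix a linear function $\ell(x)=\sum_jw_jx_j$, with all $w_j\ge1$, that takes distinct values at these centers.

*Step 2: splitting a solution.* Fix $a<b$ and $D=b\setminus a$. The objects in this step depend on the pair. On $Q_{ab}$ we have $f_D(x)=F(x_D)$, where
$$F_j(y)=\max\Big\{\min_{k\in A}y_k:\ A\subseteq D,\ j\in\operatorname{cl}(a\cup A)\Big\}.$$
The map $F:\mathbf R^D\to\mathbf R^D$ is Lipschitz and positively homogeneous, and $F(y+t\mathbf 1)=F(y)+t\mathbf 1$. It is linear near every point with distinct coordinates.

Let $w=\sum_{j\in D}w_j$ and $Y=\{y\in\mathbf R^D:\sum_{j\in D}w_jy_j=0\}$. Note that $\dim Y\ge2$. For $y\in Y$, decompose
$$2F(y)-y=V(y)+h(y)\mathbf 1,\qquad V(y)\in Y.$$
If $V(y)=0$, then (∗) with $\psi(t)=2t-h(y)$ shows that $y$ is constant, so $y=0$. We can therefore define
$$d(a,b)=(-1)^{|D|}\deg(V,0).$$

In the open unit ball of $Y$, choose $n^++n^-$ disjoint closed balls, each centered at a point with distinct coordinates. On each ball define $V'$ to be an invertible affine map that vanishes at the center. Choose these maps so that $(-1)^{|D|}\det DV'$ is positive on $n^+$ balls and negative on $n^-$. Put $V'(y)=V(y)$ for $\|y\|\ge1$.

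Hopf's extension theorem [12, Chapter 5] says that a degree-zero map from the boundary of a compact connected oriented $m$-manifold to $\mathbf R^m\setminus\{0\}$ extends to the manifold without zeros. The unit ball minus the interiors of the small balls is connected, as $\dim Y\ge2$. The boundary degree is zero, as $n^+-n^-=d$. So $V'$ extends to $Y$ with no further zeros. The boundary data are Lipschitz, so by uniform approximation we may take the extension to be Lipschitz.

For $r>0$ put $W(y)=r(V'-V)(y/r)$. Then $V(y)+W(y)=rV'(y/r)$, and $W(y)=0$ when $\|y\|\ge r$. Moreover $\|W\|\le Cr$, and $W$ is $C$-Lipschitz. Here and below, $C$ denotes constants that depend neither on $r$ nor on the number $K$ introduced next.

*Step 3: restoring monotonicity.* We choose $K>1$ large, and then $r$ small. Number the pairs $a\le b$ by $i_{ab}=0,1,2,\dots$, in increasing order of $\ell(z^{ab})$. Put
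$$c_{ab}=(4i_{ab}+2)Kr,\qquad \ell_{ab}=\ell(z^{ab})-c_{ab}\sum_{j\in b\setminus a}w_j.$$
For small $r$, the intervals $[\ell_{ab}-2r,\ell_{ab}+2r]$ are disjoint and come in the same order. Let $\kappa$ be the continuous function that is zero to the left of all these intervals, has slope $K$ on each of them, and has slope zero elsewhere. Then $\kappa(\ell_{ab})=c_{ab}$.

Let $\chi:\mathbf R\to[0,1]$ be Lipschitz, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $y^{ab}(x)$ be the projection of $x_D$ onto $Y$ along $\mathbf 1$. Define
$$\Phi(x)=2f(x)+\kappa(\ell(x))\mathbf 1+\sum_{a<b}\chi\Big(\frac{\ell(x)-\ell_{ab}}r\Big)\,W^{ab}\big(y^{ab}(x)\big).$$

Each term of the sum is $C$-Lipschitz, because $\|W\|\le Cr$ offsets the factor $1/r$. It vanishes outside its slab $|\ell(x)-\ell_{ab}|\le2r$. Along an increasing segment within a slab, $\kappa(\ell(x))$ rises by at least $K$ times the length of the segment. So, for $K\ge2C$,
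$$x\mapsto\Phi(x)-\tfrac12\kappa(\ell(x))\mathbf 1\quad\text{is increasing.}\tag{3}$$
In particular, $\Phi$ is increasing.

*Step 4: the solutions of $\Phi$.* For fixed $K$, $\Phi\to2f$ uniformly as $r\to0$. By compactness, every solution is then close to some $z^{ab}$. Near $z^{ab}$, $\Phi_j$ is close to $2$ on $a$ and to $-2$ off $b$, so the solution lies in $Q_{ab}$. If $a=b$, we get the vertex, which is indeed a solution.

Let $a<b$, and let $x\in Q_{ab}$ be near $z^{ab}$. Write $x_D=y+(t-c_{ab})\mathbf 1$ with $y\in Y$, so that $\ell(x)=\ell_{ab}+wt$. Then
$$\Phi_D(x)-x_D=V(y)+\chi(wt/r)W(y)+\big[h(y)+t+\kappa(\ell_{ab}+wt)-c_{ab}\big]\mathbf 1.$$
Suppose that this vanishes. Its $Y$-component forces $\|y\|<r$, so $|h(y)|\le Cr<Kr$. The number $\kappa(\ell_{ab}+wt)-c_{ab}$ has the sign of $t$, and its absolute value is at least $Kr$ when $|wt|\ge r$. Hence $|wt|<r$. Where $|wt|<r$, the formula becomes
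$$\Phi_D(x)-x_D=rV'(y/r)+\big[h(y)+(1+Kw)t\big]\mathbf 1.\tag{4}$$
Conversely, each zero $y/r$ of $V'$ gives exactly one solution, because $t=-h(y)/(1+Kw)$ satisfies $|wt|<r$.

Near each solution, (4) is affine. Its linear part $\Lambda$ is block triangular in $(y,t)$, so
$$\det\Lambda=(1+Kw)\det DV'.$$
In the original coordinates, $|\Lambda_{jk}-Kw_k|\le C$, so all entries are positive for large $K$. This proves (i), with the required signs.

At a solution in $Q_{ab}$, the free coordinates are within $2r$ of $-c_{ab}$, and $\kappa(\ell(x))$ is within $Kr$ of $c_{ab}$. The numbers $c_{ab}$ differ from each other by at least $4Kr$. This gives (ii) for solutions in different faces, and (ii) is trivial within a face. It also shows that $\kappa(\ell(x))$ differs between solutions in different faces, so (3) gives (iii). □

In the next lemma, profiles in a binary-action game are ordered by the probabilities of playing $1$.

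**Lemma 3.** *If $\Phi$ is admissible, there are a regular binary-action GSSC and a bijection $x\mapsto\sigma^x$ from the solutions of $\Phi$ onto its equilibria, such that:*

1. *$\sigma^x$ is pure if and only if $x$ is a vertex;*
2. *the index of $\sigma^x$ is the sign of $x$;*
3. *if $x$ or $x'$ is a vertex, then $\sigma^x\le\sigma^{x'}$ if and only if $x\le x'$.*

**Proof.** *Step 1: the game.* Let $x$ be a solution that is not a vertex, with free coordinates $D$ and matrix $\Lambda$. Choose a matrix $M=M^x$ with positive entries such that:

- $\langle\Lambda y,My\rangle\ge0$ for all $y$, and $\det M$ has the sign of $\det\Lambda$;
- for every other solution $x'$, no coordinate of $M(\Phi_D(x')-x_D)$ is zero.

The first requirement holds for all $M$ near $\Lambda$. The second holds for generic $M$, since $\Phi_D(x')\ne x_D$ by (ii). Let $e^x(x')\in\{-1,1\}^D$ be the vector of signs of $M(\Phi_D(x')-x_D)$.

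For each solution $x$, put $e(x)=\sum_{x'\ne x}e^{x'}(x)$, the sum being over solutions that are not vertices. Let $\rho>0$ be small. Define a point $\tilde x$ in the face of $x$ by
$$\Lambda(\tilde x_D-x_D)=-\rho\, e_D(x),$$
with $\tilde x=x$ at a vertex. By (i), for $y$ near $x$ in this face,
$$\Phi_D(y)+\rho\, e_D(x)-y_D=\Lambda(y_D-\tilde x_D).\tag{5}$$

Choose a grid $-1=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=1$ whose interior points avoid the coordinates of every $\tilde x$. Make it so fine that $\|\Phi(y)-\Phi(y')\|_\infty<\rho$ whenever $\|y-y'\|_\infty$ is at most its mesh.

We use two families of affine functions $\varphi_\alpha$ of $v\in\mathbf R^J$:
$$
\begin{aligned}
\varphi_{jk}(v)&=v_j-\tau_k &&(j\in J,\ 1\le k\le m),\\
\varphi_{xj}(v)&=\big[M^x(v_D-\tilde x_D)\big]_j &&(x\text{ a solution},\ j\text{ a free coordinate of }x).
\end{aligned}
$$
For each $\alpha$ there are two players, a *sensor* with action $s_\alpha\in\{0,1\}$ and a *relay* with action $q_\alpha\in\{0,1\}$. Call those of the first family *grid players*, and those indexed by $(x,j)$ the *players of $x$*. Write $q_x=(q_{xj})_j$, and put
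$$\xi_j(q)=-1+\sum_{k=1}^m(\tau_k-\tau_{k-1})q_{jk},\qquad v(q)=\Phi(\xi(q))+\rho\sum_x(2q_x-\mathbf 1).$$

Action $0$ pays zero. The gain of sensor $\alpha$ is $\varphi_\alpha(v(q))$, and the gain of her relay is $s_\alpha-\frac12$. Every gain is an increasing function of the other players' actions, so this is a GSC.

*Step 2: its equilibria.* Take any equilibrium. Let $\bar v$ and $\bar q$ be the expectations of $v(q)$ and $q$, and let $y=\operatorname{tr}\bar v$. Sensor $\alpha$ and her relay both play $1$ if $\varphi_\alpha(\bar v)>0$, and both play $0$ if $\varphi_\alpha(\bar v)<0$. So $\xi(q)$ is within one mesh of $y$ with probability one, and
$$\bar v=\Phi(y)+\eta+\rho\sum_x(2\bar q_x-\mathbf 1),\qquad\|\eta\|_\infty<\rho.\tag{6}$$

It follows that $\|y-\operatorname{tr}\Phi(y)\|=O(\rho)$, with a constant that does not depend on the grid or the equilibrium. By compactness, for small $\rho$, $y$ is close to a solution $x$ and $\bar v$ is close to $\Phi(x)$. By (i), $y$ lies in the face of $x$, and $y_D=\bar v_D$. The players of any $x'\ne x$ have strict preferences, with $2q_{x'}-\mathbf 1=e^{x'}(x)$.

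If $x$ is a vertex, the grid players also have strict preferences, and a unique pure profile results.

Otherwise, (5) and (6) give
$$0=\Lambda(y_D-\tilde x_D)+\eta_D+\rho(2\bar q_x-\mathbf 1).\tag{7}$$
Let $g=M(y_D-\tilde x_D)$, the vector of expected gains of the sensors of $x$. Then $\langle g,2\bar q_x-\mathbf 1\rangle=\|g\|_1$. Taking the inner product of (7) with $g$ yields
$$0\ge(\rho-\|\eta\|_\infty)\,\|g\|_1.$$
So $g=0$, and $y=\tilde x$. No grid player is then indifferent, which determines $\xi$ and $\eta=\Phi(\xi)-\Phi(\tilde x)$. By (7),
$$\bar q_x=\tfrac12(\mathbf 1-\eta_D/\rho)\in(0,1)^D.$$
These relays mix, so each sensor of $x$ plays $1$ with probability $\frac12$. Again a unique profile results. In either case, call it $\sigma^x$.

Conversely, for any solution $x$, consider the profile $\sigma^x$ just described. Its $\bar v$ is within $O(\rho)$ of $\Phi(x)$, and (5) gives $\bar v_D=\tilde x_D$. So the players of $x$ are indifferent, and all others strictly prefer their assigned actions. Thus $\sigma^x$ is an equilibrium. Distinct solutions give distinct equilibria, since $\operatorname{tr}\bar v=\tilde x$.

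*Step 3: index and order.* At $\sigma^x$, the Jacobian of the mixing players' gains, with sensors listed first, is
$$G=\begin{pmatrix}0&2\rho M\\ I&0\end{pmatrix}.$$
So $\det(-G)=\det(-2\rho M)$. The equilibrium is regular, and its index is the sign of $x$.

Let $\bar v$ and $\bar v'$ belong to $\sigma^x$ and $\sigma^{x'}$. If $\sigma^x\le\sigma^{x'}$, then $\bar v\le\bar v'$ and so $\tilde x\le\tilde x'$. For small $\rho$ this implies $x\le x'$.

Conversely, let $x\le x'$ lie in different faces. By (iii), $\bar v\ll\bar v'$ for small $\rho$. For each $\alpha$, then, $\varphi_\alpha(\bar v)<0$ or $\varphi_\alpha(\bar v')>0$. That is, the sensor and her relay both play $0$ in $\sigma^x$, or both play $1$ in $\sigma^{x'}$. Hence $\sigma^x\le\sigma^{x'}$.

*Step 4: strict complementarities.* Add to each player's gain a small positive multiple of the sum of the other players' actions. The game becomes a GSSC. By the implicit function theorem, each regular equilibrium continues to a locally unique regular equilibrium, with the same support and index. No others appear, because the equilibrium correspondence has a closed graph. Comparisons with a pure profile depend only on supports, so all three claims survive. □

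**Proof of Theorem 2.** If $L$ has one element, take a GSSC with strictly dominant strategies. Otherwise, choose any nonnegative integers with $n^+-n^-=d$, and apply Lemmas 2 and 3. The resulting regular GSSC has an equilibrium lattice isomorphic to $L$.

A point $x\in Q_{ab}$ lies below the vertex $Q_{cc}$ if and only if $b\le c$, and above it if and only if $c\le a$. So $\sigma^x$ has span $(a,b)$. The game therefore has exactly $n^\pm(a,b)$ equilibria of span $(a,b)$ and index $\pm1$.

Applying Theorem 1 to this game shows that $d=\mu$. Hence the construction applies to all numbers that satisfy (1). □
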